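# WHEN CROSS-ENTROPY AND VARIANCE MINIMIZATION AGREE: ONE-PARAMETER FAMILIES AND INCREASING EVENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan, Glynn and Kroese showed in three examples that the cross-entropy (CE) and variance minimization (VM) methods select asymptotically equal importance sampling parameters, and asked under what conditions this happens. We give necessary and sufficient conditions for agreement on all increasing rare events of $n$ independent random variables. The importance densities form a steep one-parameter exponential family whose statistic is nondecreasing and has exponential moments in both directions. For fixed $n\ge2$, the mean parameters agree if and only if the statistic is a regularly varying function of the cumulative hazard, of index one, and satisfies a lower-tail condition. When the statistic has a log-concave density on the half-line, we also characterize agreement of the variances, which is strictly stronger. For hazard rate twisting we find the asymptotic worst-case loss of the CE method uniformly in $n$. Over increasing events of probability $\mathrm e^{-L}$, the worst-case variance ratio tends to one if and only if $n=o((L/\log L)^{2/3})$.

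*Keywords:* cross-entropy, variance minimization, importance sampling, hazard rate twisting, regular variation, log-concavity.

*Mathematics Subject Classification:* Primary 65C05; Secondary 60F10

## 1. Introduction

This article concerns two rules for choosing an importance density from a parametric family when a small probability $\ell=\mathrm e^{-L}$ is to be estimated. The variance minimization (VM) rule takes the member whose estimator has the least variance. The cross-entropy (CE) rule takes the member nearest, in Kullback–Leibler divergence, to the conditional law given the rare event. The CE rule usually reduces to computing a conditional mean, so one would like to know when it can replace the VM rule.

Chan, Glynn and Kroese [7] proved that the two parameters are asymptotically equal for sums of a fixed number of independent and identically distributed (iid) exponential, Pareto or Weibull variables. They suggested that the two criteria might be asymptotically equivalent in general, and posed the problem of finding the conditions for this. We study their problem for increasing events of $n$ independent variables. The importance densities form a one-parameter exponential family, whose statistic is a nondecreasing function $Q$ of the cumulative hazard and satisfies assumption (A) below. The examples of [7] all have $Q(r)=r$. We prove the following.

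- **Parameters.** For fixed $n\ge2$, the mean parameters agree on all increasing events if and only if $Q$ is regularly varying with index one and a lower-tail condition holds (Proposition 3.1). Thus tilting gamma variables gives agreement, while tilting normal or Laplace variables does not.
- **Variances.** Let the statistic have a log-concave density with support $[0,\infty)$, and let $\sigma^2$ be the variance function of the family. For fixed $n\ge2$, the variances agree on all increasing events if and only if $nQ(r)-Q(nr)=o(\sigma(Q(r)))$ (Proposition 4.1).
- **Dimension.** For $Q(r)=r$ we determine the asymptotic worst-case logarithm of the variance ratio, uniformly in $n$ (Proposition 5.2). It vanishes exactly when $n=o((L/\log L)^{2/3})$, and it is asymptotic to $2L$ when $n/L\to\infty$. The worst case is approached by sums of iid variables whose law depends on $n$ and $\ell$.

Section 2 sets up the problem and reviews earlier work. Sections 3, 4 and 5 prove the three results in turn, and Section 6 lists some questions that remain.

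## 2. Adaptive Importance Sampling for Increasing Events

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. Positive and negative parts are denoted by $z^+$ and $z^-$.

Let $X_1,\dots,X_n$ be independent, with densities $f_i$ and cumulative hazards $\Lambda_i(x)=-\log\mathbb P(X_i>x)$. The aim is to estimate $\ell=\mathbb P(A)\in(0,1)$, where $A=\{S(\mathbf X)>\gamma\}$. We call $A$ *increasing* if $S$ is nondecreasing in each coordinate. Sums, maxima and path lengths in networks are of this type.

The variables $\xi_i=\Lambda_i(X_i)$ are iid $\mathsf{Exp}(1)$, and each of $X_i,\xi_i$ is almost surely a nondecreasing function of the other. We therefore identify increasing events with increasing Borel sets of values of $(\xi_1,\dots,\xi_n)$. Such a set contains the orthant above each of its points. Hence, with $L=\log(1/\ell)$,

$$G:=\xi_1+\dots+\xi_n\ge L\quad\text{on }A.\tag{1}$$

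Fix a nondecreasing function $Q:(0,\infty)\to\mathbb R$. Put $Y_i=Q(\xi_i)$ and $T=\sum_iY_i$, and let $(\xi,Y)$ be a generic copy of $(\xi_i,Y_i)$. The importance densities are

$$f(\mathbf x;s)=\prod_{i=1}^nf_i(x_i)\,\mathrm e^{sQ(\Lambda_i(x_i))-\psi(s)},\qquad\psi(s)=\log\mathbb E\,\mathrm e^{sY}.$$

For iid inputs, every one-parameter exponential family with a nondecreasing statistic can be written in this way. Let $s_+=\sup\{s:\psi(s)<\infty\}$. We assume throughout:

**(A)** $s_+\in(0,\infty]$, $\psi$ is finite on $(-s_+,s_+)$, and $\psi'(s)\to\infty$ as $s\uparrow s_+$.

In particular $Q(r)\to\infty$. We write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation under $f(\cdot;s)$, and index the family by its mean $v=\psi'(s)$. The letters $s$ and $v$ are always linked by this relation. Put $\sigma^2(v)=\psi''(s)$ and $I(v)=sv-\psi(s)$, so that $I'(v)=s$ and $I''(v)=\sigma^{-2}(v)$.

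The likelihood ratio is $W=\mathrm e^{n\psi(s)-sT}$. The estimator $W\mathbb 1_A$ has second moment and variance

$$M(v)=\mathrm e^{n\psi(s)}\,\mathbb E[\mathrm e^{-sT};A],\qquad V(v)=M(v)-\ell^2.$$

The VM parameter $v_{\rm vm}$ minimizes $M$, and the CE parameter $v_{\rm ce}$ maximizes $\mathbb E[\log f(\mathbf X;s)\mid A]$. Both problems are convex in $s$. We say that *the parameters agree* if $v_{\rm vm}/v_{\rm ce}\to1$ as $\ell\to0$, uniformly over increasing events. We say that *the variances agree* if $V(v_{\rm ce})/V(v_{\rm vm})\to1$ in the same sense.

The choice $Q(r)=r$ is the *hazard rate twisting* of Juneja and Shahabuddin [12]. The reduction to exponential variables also underlies the method of [13]. Logarithmic efficiency of hazard rate twisting is proved for general performance functions in [11], and for non-identical subexponential sums in [3]. The CE parameters for heavy-tailed sums were found in [1], and the efficiency of a semiparametric CE method is analysed in [6]. Logarithmic efficiency does not determine the ratio of the CE and VM variances, and for that comparison the closest work we know is [7].

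Our counterexamples use a mechanism familiar from Glasserman and Wang [9]: one part of an event can govern the second moment while another attracts the importance density. The high-dimensional failures of CE studied in [2] come from estimating the parameter, whereas here the parameter is known exactly.

We shall use Harris's inequality [10], which states that nondecreasing functions of independent real variables are nonnegatively correlated. Define

$$m(s)=\mathbb E_{-s}[T\mid A]=\frac{\mathbb E[T\mathrm e^{-sT};A]}{\mathbb E[\mathrm e^{-sT};A]}.$$

The derivative of $m$ is minus a variance, so $m$ is nonincreasing. Differentiating $M$ gives

$$\frac{\mathrm d}{\mathrm dv}\log M(v)=\frac{nv-m(s)}{\sigma^2(v)}.\tag{2}$$

**Lemma 2.1.** *Let $A$ be increasing. Then $nv_{\rm ce}=m(0)$, $v_{\rm vm}$ is the unique solution of $nv=m(s)$, and $\mathbb EY\le v_{\rm vm}\le v_{\rm ce}$. Moreover,*

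$$nI(v_{\rm ce})\le L,\qquad \mathbb E\big[\mathrm e^{s(m(s)-T)}\mid A\big]\le1\quad(0\le s<s_+).\tag{3}$$

*For fixed $n$, $v_{\rm ce}\to\infty$ uniformly as $\ell\to0$.*

*Proof.* The CE rule maximizes $s\,m(0)-n\psi(s)$, and $m(0)\ge n\mathbb EY$ by Harris's inequality. This identifies $v_{\rm ce}$. The numerator in (2) is strictly increasing, nonpositive at $s=0$ and nonnegative at $s_{\rm ce}$. This identifies and locates $v_{\rm vm}$.

Jensen's inequality gives $\mathrm e^{s\,m(0)}\le\mathbb E[\mathrm e^{sT}\mid A]\le\mathrm e^{n\psi(s)+L}$, which at $s=s_{\rm ce}$ is the first bound in (3). The second follows from $\log\mathbb E[\mathrm e^{-sT}\mid A]=-\int_0^sm\le-s\,m(s)$.

Finally, $\max_i\xi_i\ge L/n$ on $A$ by (1). Harris's inequality then gives $m(0)\ge Q(L/n)-n\mathbb EY^-\to\infty$. □

To pass from second moments to variances, put $\rho=\log(M(v_{\rm ce})/M(v_{\rm vm}))$ and $\kappa=M(v_{\rm vm})/V(v_{\rm vm})\ge1$. The variance ratio equals $1+\kappa(\mathrm e^\rho-1)$, so

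$$\rho\le\log\frac{V(v_{\rm ce})}{V(v_{\rm vm})}\le\kappa\rho.\tag{4}$$

The next lemma will be used to show that $\kappa\to1$.

**Lemma 2.2.** *If $M(v)\le K\ell^2$, then $\mathbb P_s(\ell/4\le W\le4K\ell)\ge1/(8K)$. If, in addition, $\log W$ has a density bounded by $\eta$ under $\mathbb P_s$, then $8K\log(16K)\ge1/\eta$.*

*Proof.* Under $\mathbb P_s$, the variable $Z=W\mathbb 1_A/\ell$ has mean one and second moment at most $K$. Each of the events $\{Z<1/4\}$ and $\{Z>4K\}$ contributes at most $1/4$ to the mean. Hence $\mathbb P_s(1/4\le Z\le4K)\ge1/(8K)$. On this event $\log W$ lies in a fixed interval of length $\log(16K)$. □

## 3. Agreement of the Parameters

We first characterize the families for which the conclusion of [7] holds on every increasing event. No smoothness of $Q$ is assumed.

**Proposition 3.1.** *Assume (A) and fix $n\ge2$. The parameters agree if and only if both of the following hold:*

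*(a) $Q(cr)/Q(r)\to c$ as $r\to\infty$, for every $c>0$;*

*(b) $\psi'(-s)/\psi'(s)\to0$ as $s\uparrow s_+$.*

*In that case $v_{\rm vm}\sim v_{\rm ce}\sim Q(L)/n$ uniformly over increasing events.*

*Proof. Sufficiency.* The functions $c\mapsto Q(cr)^+/Q(r)$ are monotone and have a continuous limit, so they converge to $c$ uniformly on $(0,1]$. Taking $r=G$ and $c=\xi_i/G$, and using (1), we obtain

$$\sum_iY_i^+=(1+o(1))\,Q(G)\ge(1+o(1))\,Q(L)\quad\text{uniformly on }A.\tag{5}$$

Fix $\epsilon>0$. By Potter's bound [4, Theorem 1.5.6], $Q(g)\le(1+\epsilon)Q(L)(g/L)^2$ for all $g\ge L$ once $L$ is large. Since $G$ is $\mathsf{Gamma}(n,1)$,

$$\mathbb E[G^2\mid A]\le(1+\epsilon)^2L^2+\mathrm e^L\,\mathbb E[G^2;G>(1+\epsilon)L]=(1+\epsilon)^2L^2+o(1).$$

As $\epsilon$ is arbitrary, (5) gives $nv_{\rm ce}\le(1+o(1))Q(L)$.

For $s\ge0$, Harris's inequality under the product measure $\mathbb P_{-s}$ gives

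$$\mathbb E_{-s}[Y_i^-\mid A]\le\mathbb E_{-s}Y^-=\mathbb E_{-s}Y^+-\psi'(-s)\le\mathbb EY^+-\psi'(-s).$$

Combine this with (5) and the equation $n\psi'(s)=m(s)$. At $s=s_{\rm vm}$ we get

$$n\big[\psi'(s)-\psi'(-s)+\mathbb EY^+\big]\ge(1+o(1))\,Q(L).$$

The left side is bounded on compact subsets of $[0,s_+)$, so $s_{\rm vm}\to s_+$. Condition (b) now yields $nv_{\rm vm}\ge(1+o(1))Q(L)$. Since $v_{\rm vm}\le v_{\rm ce}$, both are asymptotic to $Q(L)/n$.

*Necessity of (b).* For $A=\{\xi_1>L\}$ we have

$$m(s)=\mathbb E_{-s}[Y_1\mid\xi_1>L]+(n-1)\psi'(-s).$$

Fix $s\in(0,s_+)$. As a function of $L\ge0$ this expression is continuous, starts at $n\psi'(-s)<n\psi'(s)$, and tends to infinity. Thus $s_{\rm vm}=s$ for some $L$. This $L$ tends to infinity as $s\uparrow s_+$, because $n\psi'(s)\le m(0)$ and $m(0)$ is bounded when $L$ is bounded.

The first term of $m(s)$ is nonincreasing in $s$. Therefore

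$$n(v_{\rm ce}-v_{\rm vm})=m(0)-m(s)\ge(n-1)\big(\psi'(0)-\psi'(-s)\big)\ge0.$$

If the parameters agree, the left side is $o(\psi'(s))$, and (b) follows.

*Necessity of (a).* Let $O(a,b)=\{\xi_1>a,\ \xi_2>b\}$, and let $r\to\infty$ in

$$A=O(6r,0)\cup O(3r,3r)\cup O(2r,4r).$$

Write $\mu=m(0)$ and $s=s_{\rm vm}$. If the parameters agree, then $m(s)\sim\mu\to\infty$, so $1/s$ is bounded. The inequality $z^+\le\mathrm e^{sz}/s$ and (3) give $\mathbb E[(m(s)-T)^+\mid A]\le1/s$. Hence

$$\mathbb E\big[|T-\mu|\,\big|\,A\big]=2\,\mathbb E[(\mu-T)^+\mid A]\le2(\mu-m(s))+2/s=o(\mu).$$

The three orthants have equal probability, so each has conditional probability at least $1/3$ given $A$. For each of them, therefore,

$$\mathbb E\big[|T-\mu|\,\big|\,O\big]=o(\mu).\tag{6}$$

Put $R(a)=\mathbb E\,Q(a+\xi)$. By the memoryless property, $\mathbb E[T\mid O(a,b)]=R(a)+R(b)+(n-2)R(0)$. Thus (6) gives

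$$R(6r)\sim2R(3r)\sim R(2r)+R(4r)\sim\mu.$$

The first relation says that $R(2r)\sim2R(r)$. It then follows that $R(6r)\sim3R(2r)$, that is, $R(3r)\sim3R(r)$. So $R(cr)/R(r)\to c$ for all $c=2^i3^j$ with $i,j\in\mathbb Z$. These values are dense in $(0,\infty)$ and $R$ is monotone, so the limit holds for every $c>0$.

It remains to compare $Q$ with $R$. On $O(a,0)$, with $a=6r$, the law of $T-Y_1$ does not depend on $a$. So (6) gives $\mathbb E|Q(a+\xi)-R(a)|=o(R(a))$. Each of the events $\{\xi\le1\}$ and $\{\xi\ge1\}$ has probability at least $1/\mathrm e$, and $Q$ is monotone. Hence

$$|Q(a+1)-R(a)|\le\mathrm e\,\mathbb E|Q(a+\xi)-R(a)|=o(R(a)).$$

Thus $Q(a)\sim R(a-1)\sim R(a)$, and (a) follows. □

The conditions do not involve $n$, so agreement in dimension two implies agreement in every fixed dimension. Condition (b) is automatic when $Y$ is bounded below.

The three examples of [7] have $Q(r)=r$, with $L\sim\gamma$, $L\sim\log(1+\gamma)$ and $L\sim\gamma^\beta$ respectively. Their Pareto and Weibull parameters equal $1/v$. Propositions 3.1, 4.1 and 5.1 of [7] are therefore special cases.

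For ordinary exponential tilting, $Y_i=X_i$ and $Q(r)$ is the $(1-\mathrm e^{-r})$-quantile of $X_i$. Gamma variables satisfy both conditions. Normal variables violate (a), as do Weibull variables with shape greater than one. Laplace variables satisfy (a) but violate (b).

## 4. Agreement of the Variances

We next ask when the CE parameter gives the minimum variance to first order. In this section $Y$ has a log-concave density $p$ with support $[0,\infty)$. Then $\Lambda_Y(y)=-\log\mathbb P(Y>y)$ is convex. Its inverse $Q$ is concave with $Q(0)=0$, and hence subadditive. The function

$$d(r)=nQ(r)-Q(nr)$$

is nonnegative and nondecreasing.

We use three standard facts [14, Section 5]. There are absolute constants $c_0,C_0>0$ such that every log-concave density $q$ on $\mathbb R$, with mean $v$ and standard deviation $\sigma$, satisfies

$$q\le\frac1\sigma,\qquad q\ge\frac{c_0}\sigma\ \text{ on }[v,v+c_0\sigma],\qquad\int|y-v|^3q(y)\,\mathrm dy\le C_0\sigma^3.\tag{7}$$

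These apply to the density $p_s$ of $Y$ under $\mathbb P_s$. Since $\sigma'(v)=\psi'''(s)/(2\sigma^3(v))$, they show that $|\sigma'|\le C_0$.

**Proposition 4.1.** *Assume (A), let $Y$ have a log-concave density with support $[0,\infty)$, and fix $n\ge2$. The variances agree if and only if*

$$nQ(r)-Q(nr)=o\big(\sigma(Q(r))\big)\quad\text{as }r\to\infty.\tag{8}$$

*Proof.* Suppose first that $d$ is bounded. For every $k$,

$$Q(r)-n^{-k}Q(n^kr)=\sum_{j=0}^{k-1}n^{-j-1}d(n^jr)\le\sup d.$$

Since $Q$ is unbounded, letting $k\to\infty$ shows that $\lim_{u\to\infty}Q(u)/u>0$. Hence $s_+<\infty$.

The convex function $-\log p$ has limiting slope $s_+$, so $p_s(y+z)\ge p_s(y)\mathrm e^{-(s_+-s)z}$ for $z\ge0$. Integrating over $z$ gives $p_s\le s_+-s$. By (7), $\sigma(v)\ge c_0/(s_+-s)\to\infty$ as $v\to\infty$.

So (8) holds whenever $d$ is bounded. If $d$ is unbounded, then $d(r)\to\infty$. In either case (8) implies that $\sigma(v)\to\infty$.

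*Sufficiency.* Assume (8), and let $A$ be increasing. Put $r=L/n$, $y=Q(r)$, $\bar\sigma=\sigma(y)$ and $\bar s=I'(y)$. Then $\bar s\bar\sigma\to\infty$. By subadditivity and (1), $T\ge Q(L)=ny-d(r)$ on $A$. Therefore

$$m(s)\ge ny-d(r)\ \text{ for all }s,\qquad v_{\rm vm}\ge y-d(r)/n=y-o(\bar\sigma).\tag{9}$$

For a bound in the other direction, (7) gives

$$\mathrm e^{-r}=\mathbb P(Y>y)=\mathrm e^{-I(y)}\,\mathbb E_{\bar s}\big[\mathrm e^{-\bar s(Y-y)};Y>y\big]\ge\mathrm e^{-I(y)}\,\frac{c_0}{\bar s\bar\sigma}\big(1-\mathrm e^{-c_0\bar s\bar\sigma}\big).$$

By the convexity of $I$ and (3),

$$\bar s\,(v_{\rm ce}-y)\le I(v_{\rm ce})-I(y)\le r-I(y)\le\log(\bar s\bar\sigma)+O(1).$$

Thus $v_{\rm ce}\le y+o(\bar\sigma)$.

The interval $[v_{\rm vm},v_{\rm ce}]$ therefore lies within $o(\bar\sigma)$ of $y$. On it, $\sigma(v)\sim\bar\sigma$ because $\sigma$ is Lipschitz, and $0\le nv-m(s)=o(\bar\sigma)$ by (9). Integrating (2) gives $\rho\to0$.

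By (7), $\log W$ has a density bounded by $1/(s\sigma(v))$ under $\mathbb P_s$. This bound tends to zero at $v=v_{\rm vm}\ge Q(L)/n$. Lemma 2.2 gives $\kappa\to1$, and (4) shows that the variances agree.

*Necessity.* We may assume that $d=d(r)\to\infty$. Put $y=Q(r)$ and

$$A=B_1\cup B_2,\qquad B_1=\{\min_i\xi_i>r\},\qquad B_2=\{\xi_1>nr\}.$$

Each of $B_1,B_2$ has conditional probability at least $1/2$ given $A$. We have $T\ge ny$ on $B_1$ and $T\ge ny-d$ on $B_2$. Hence $v_{\rm ce}\ge y-d/(2n)$.

By subadditivity and the memoryless property, $\mathbb E[T\mid B_2]\le ny-d+n\mathbb EY$. Restricting the expectation in (3) to $B_2$ and applying Jensen's inequality gives, for $s>0$,

$$m(s)\le ny-d+n\mathbb EY+\frac{\log2}s.$$

Consider the interval $J=[\,y-3d/(4n),\ y-d/(2n)\,]$. On $J$ we have $v\ge Q(nr)/n\to\infty$, so $1/s$ is bounded. Consequently $nv-m(s)\ge d/4-O(1)\ge d/5$ on $J$ for large $r$. It follows that $J\subset[v_{\rm vm},v_{\rm ce}]$, and (2) gives

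$$\rho\ge\frac{d^2}{20\,n\,(\sigma(y)+C_0d)^2}.$$

If the variances agree, then $\rho\to0$ by (4). This forces $d=o(\sigma(y))$. □

For the gamma law with shape at least one, $d(r)=O(\log r)$ and $\sigma(v)$ is proportional to $v$, so the variances agree.

In the setting of this section, agreement of the variances implies agreement of the parameters. Indeed, $\sigma(v)=O(v)$, so (8) gives $Q(nr)\sim nQ(r)$. Since $Q(r)/r$ is nonincreasing, condition (a) follows.

The converse is false. Take $p(y)\propto\exp(-y+y^a)$ with $0<a<1$. Then $Q(r)=r+(1+o(1))r^a$, so the parameters agree, and $d(r)\sim(n-n^a)r^a$. Laplace's method gives $\sigma^2(v)\sim v^{2-a}/(a(1-a))$. By (8), the variances agree if and only if $a<2/3$.

## 5. Hazard Rate Twisting in Growing Dimension

We now return to the family used in [7], with $Q(r)=r$, and allow $n$ to depend on $\ell$. Here $T=G$, $v=1/(1-s)$, $\sigma(v)=v$ and $I(v)=v-1-\log v$. Under $\mathbb P_{-s}$ the $\xi_i$ are exponential with rate $1+s$. Equation (2) becomes

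$$\frac{\mathrm d}{\mathrm dv}\log M(v)=\frac{n\phi(v)-h(s)}{v^2},\qquad\phi(v)=v-\frac v{2v-1},\qquad h(s)=m(s)-\frac n{1+s}.\tag{10}$$

Note that $\phi(1)=0$ and that $\phi'(v)=1+(2v-1)^{-2}\in(1,2]$ for $v\ge1$.

Put $x=L/n$, define $t$ by $\mathbb P(G>t)=\ell$, and set

$$v_0=\frac{1+x+\sqrt{1+x^2}}2,\qquad v_1=\frac{\mathbb E[G\mid G>t]}n,\qquad\Delta(n,\ell)=\int_{v_0}^{v_1}\frac{n\phi(v)-L}{v^2}\,\mathrm dv.$$

Then $\phi(v_0)=x$ and $\max(1,x)<v_0<1+x$. The number $v_0$ is the familiar VM parameter for $\mathbb P(\xi>x)$; see [15]. The number $v_1$ is the CE parameter for the exponential sum in [7]. The next result shows that these two values bracket the optimal parameters of every increasing event.

**Proposition 5.1.** *Under hazard rate twisting, for every $n\ge1$ and every increasing event of probability $\ell$,*

$$v_0\le v_{\rm vm}\le v_{\rm ce}\le v_1<2v_0,\qquad\rho\le\Delta(n,\ell)\le2L.$$

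*Proof.* Write $\mathbb P^{(\lambda)}$ for the law of iid exponential variables with rate $\lambda$. We need the inequality

$$\mathbb P^{(c\lambda)}(A)\le\mathbb P^{(\lambda)}(A)^c,\qquad c\ge1.\tag{11}$$

It is known from the theory of distributions with increasing failure rate average [5], and we recall the proof. For $n=1$ it is an equality. For $n>1$, let $g(z)$ be the $\mathbb P^{(\lambda)}$-probability of the section of $A$ at $\xi_n=z$. The function $g$ is nondecreasing. Induction, Minkowski's inequality and the case $n=1$ give

$$\mathbb P^{(c\lambda)}(A)^{1/c}\le\big(\mathbb E^{(c\lambda)}g(\xi_n)^c\big)^{1/c}\le\int_0^1\mathbb P^{(c\lambda)}(g(\xi_n)>u)^{1/c}\,\mathrm du=\mathbb P^{(\lambda)}(A).$$

Let $H(\lambda)=-\log\mathbb P^{(\lambda)}(A)$. Differentiation shows that $H'(1+s)=h(s)$. By (11), $H(\lambda)/\lambda$ is nondecreasing. So for $s\ge0$,

$$h(s)\ge\frac{H(1+s)}{1+s}\ge H(1)=L.$$

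In view of (10), this gives $\phi(v_{\rm vm})\ge x$, that is, $v_{\rm vm}\ge v_0$. Among all events of probability $\ell$, the event $\{G>t\}$ has the largest conditional mean of $G$. Hence $v_{\rm ce}\le v_1$. Integrating (10) now gives $\rho\le\Delta$.

By (3), applied to $\{G>t\}$, we have $I(v_1)\le x$. Also $\phi(v)/v^2\le2I'(v)$ for $v\ge1$. Therefore $\Delta\le2nI(v_1)\le2L$.

Finally, let $u=2v_0-1$. The tangent to $\log(1+u)$ at $u=2$ shows that $\log(1+u)<u/3+1/2$. Thus

$$I(2v_0)-x=\frac u2+\frac1{2u}-\log(1+u)>\frac u6+\frac1{2u}-\frac12\ge\frac1{\sqrt3}-\frac12>0,$$

and so $v_1<2v_0$. □

To prove that the bound $\Delta$ is sharp, we need its asymptotic size. Put $D=n(v_1-v_0)$, $D'=t-L-n$ and $s_1=1-1/v_1$. Let $w(x)>1$ be the solution of $I(w)=x$.

**Lemma 5.1.** *Let $\ell\to0$, with $n=n(\ell)\ge2$.*

*(i) If $x\to\infty$, then $v_0\sim v_1\sim x$, $D\sim D'\sim(n-1)\log x$, and $\Delta\sim n(n-1)^2\log^2x/(2L^2)$.*

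*(ii) If $x\to c\in(0,\infty)$, then $v_1\to w(c)$ and $D\asymp D'\asymp\Delta\asymp L$.*

*(iii) If $x\to0$, then $D\sim D'\sim ns_1\sim\sqrt{2nL}$ and $\Delta\sim2L$.*

*However $n\ge2$ depends on $\ell$,*

$$D'\asymp D,\qquad\sqrt n=o(D),\qquad ns_1=O(D),\qquad s_1D\to\infty.\tag{12}$$

*Proof.* By (1) and (3), $x\le t/n<v_1\le w(x)$.

(i) Here $w(x)\sim x$, so $t/n\sim v_1\sim x$. Thus $\ell=\mathrm e^{-t}\sum_{k<n}t^k/k!\sim\mathrm e^{-t}t^{n-1}/(n-1)!$, and Stirling's formula gives $t-L=(n-1)\log x+O(n)$. Integration by parts gives

$$nv_1=n+\frac{t^n\mathrm e^{-t}}{(n-1)!\,\ell}\in[t,t+n].$$

Since $nv_0=L+O(n)$, the claims for $D$ and $D'$ follow. On $[v_0,v_1]$ we have $\phi'\to1$ and $v\sim x$, so $\Delta\sim D^2/(2nx^2)$.

(ii) Now $n\to\infty$. Cramér's theorem [8, Theorem 2.2.3] gives $n^{-1}\log\mathbb P(G>ny)\to-I(y)$ for $y>1$. Hence $t/n\to w(c)$ and $v_1\to w(c)$. The claims follow because $w(c)=1+c+\log w(c)>1+c\ge\lim v_0$.

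(iii) The moderate deviation principle [8, Theorem 3.7.1] gives $\log\mathbb P(G>n+y\sqrt{2nL})\sim-y^2L$ for $y>0$. Together with $w(x)-1\sim\sqrt{2x}$, this yields $t-n\sim n(v_1-1)\sim\sqrt{2nL}$. Also $n(v_0-1)<L=o(\sqrt{nL})$. On $[v_0,v_1]$ we have $\phi'\to2$ and $v\to1$, so $\Delta\sim D^2/n$.

The relations (12) hold in each of the three cases, and every sequence has a subsequence in one of them. □

**Proposition 5.2.** *Under hazard rate twisting, let $\mathcal R(n,\ell)$ be the supremum of $\log(V(v_{\rm ce})/V(v_{\rm vm}))$ over increasing events of probability $\ell$ in dimension $n$. Then*

$$\mathcal R(n,\ell)\sim\Delta(n,\ell)\quad\text{as }\ell\to0,\text{ uniformly in }n\ge1.$$

*The same holds if the supremum is restricted to events $\{X_1+\dots+X_n>\gamma\}$, taken over all $\gamma$ and all iid nonnegative $X_i$ with a density.*

*Proof. Upper bound.* By (4) and Proposition 5.1, it suffices to show that $\kappa\to1$ uniformly. Let $v=v_{\rm vm}>1$ and $\tau=(v-1)\sqrt n$. We have

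$$-\log W=nI(v)+(v-1)(G/v-n).$$

Under $\mathbb P_s$, the variable $G/v$ is $\mathsf{Gamma}(n,1)$, and its density is at most $n^{-1/2}$. So $\log W$ has a density bounded by $1/\tau$. Since $I(v)\le(v-1)^2/2$, we also have $\mathbb E_s|\log W|\le\tau^2/2+\tau$.

If $M(v)\le K\ell^2$, Lemma 2.2 gives

$$\tau\le8K\log(16K),\qquad\frac{L-\log(4K)}{8K}\le\frac{\tau^2}2+\tau.$$

These inequalities bound $L$ in terms of $K$ alone. Hence $M(v_{\rm vm})/\ell^2\to\infty$ uniformly, as required.

*Lower bound.* For $n=1$ we have $A=\{\xi_1>L\}$ up to a null set. Then $h\equiv L$ and $\rho=\Delta$.

Let $n\ge2$, fix $\epsilon\in(0,1/48)$, and put $a=L+\log(n/\epsilon)$, so that $n\mathrm e^{-a}=\epsilon\ell$. Take

$$A=B_1\cup B_2,\qquad B_1=\{G>b\},\qquad B_2=\{\max_i\xi_i>a\}.$$

Since $\mathbb P(B_2)<\ell$, continuity allows us to choose $b\ge t$ with $\mathbb P(A)=\ell$. This event equals $\{\sum_iX_i>b\}$ for the iid variables $X_i=\xi_i+b\,\mathbb 1\{\xi_i>a\}$. These have a density, and $\Lambda_i(X_i)=\xi_i$.

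We first locate the CE parameter. We have $\mathbb E[G\mid B_1]\ge nv_1$. A union bound and the memoryless property therefore give

$$\ell n(v_1-v_{\rm ce})\le\mathbb E[(nv_1-G)^+;B_2]\le n\mathrm e^{-a}\,\mathbb E(nv_1-a-G)^+\le\epsilon\ell\,(D+\sqrt n).$$

The last step uses $a+n\ge nv_0$ and $\mathbb E|G-n|\le\sqrt n$. By (12), for small $\ell$,

$$v_{\rm ce}\ge v_1-2\epsilon D/n.\tag{13}$$

Next we bound $h(s)$ for $v\in[v_0+\epsilon D/n,\,v_1]$. Since $s=1-1/v$ is concave in $v$, we have $\epsilon s_1\le s\le s_1$ on this interval. Put $\lambda=1+s$ and $U=G-n/\lambda-a$. Then

$$h(s)-a=\mathbb E_{-s}[U\mid A]\le\frac{\mathbb E_{-s}[U^+;B_1]+\mathbb E_{-s}[U^+;B_2]}{\mathbb P_{-s}(B_2)}.$$

Bonferroni's inequality gives $\mathbb P_{-s}(B_2)\ge\tfrac12n\mathrm e^{-\lambda a}=\tfrac12\epsilon\ell\,\mathrm e^{-sa}$. A union bound and the memoryless property give $\mathbb E_{-s}[U^+;B_2]\le n\mathrm e^{-\lambda a}\sqrt n$.

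On $B_1$, put $Z=G-n-a$. Then $Z\ge z:=D'-\log(n/\epsilon)$, and (12) shows that $z\asymp D$ and $sz\to\infty$. Moreover,

$$U\le Z+ns,\qquad\frac{\mathrm d\mathbb P_{-s}}{\mathrm d\mathbb P}=\lambda^n\mathrm e^{-sG}\le\mathrm e^{-sa-sZ}.$$

The function $y\mapsto(y+ns)\mathrm e^{-sy}$ decreases for $y\ge1/s$, and $\mathbb P(B_1)\le\ell$. Hence $\mathbb E_{-s}[U^+;B_1]\le\ell\,\mathrm e^{-sa}(z+ns)\mathrm e^{-sz}$ for small $\ell$. Collecting these estimates and using (12), we obtain

$$h(s)\le a+2\sqrt n+\frac2\epsilon(z+ns)\mathrm e^{-sz}=L+o(D),$$

uniformly on the interval.

On the same interval $n\phi(v)-L\ge\epsilon D$. The derivative in (10) is therefore at least $(1-o(1))(n\phi(v)-L)/v^2$, which is positive. It follows that $v_{\rm vm}\le v_0+\epsilon D/n$. Together with (13), this gives

$$\rho\ge(1-o(1))\int_{v_0+\epsilon D/n}^{v_1-2\epsilon D/n}\frac{n\phi(v)-L}{v^2}\,\mathrm dv.$$

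On $[v_0,v_1]$ the integrand is at most $2D/v_0^2$. So this integral falls short of $\Delta$ by at most $6\epsilon D^2/(nv_0^2)$. On the other hand, $\phi'>1$ and $v_1<2v_0$ give $\Delta\ge D^2/(8nv_0^2)$. Thus $\rho\ge(1-o(1))(1-48\epsilon)\Delta$. Since $\epsilon$ is arbitrary, (4) completes the proof. □

The dimension threshold can now be read off.

**Corollary 5.1.** *Under hazard rate twisting, let $\ell\to0$ with $n=n(\ell)$.*

*(i) The variances agree if and only if $n=o((L/\log L)^{2/3})$.*

*(ii) If $n\sim c\,(L/\log L)^{2/3}$ with $c>0$, the worst-case variance ratio tends to $\exp(c^3/18)$.*

*(iii) If $n/L\to\infty$, the worst-case variance ratio is $\ell^{-2+o(1)}$.*

*(iv) If $n=o(L)$, the parameters agree.*

*Proof.* For $n=1$ we have $v_1=1+L$ and $L<v_0<1+L$, so $\Delta=O(L^{-2})$ and the parameters agree. Let $n\ge2$. By Lemma 5.1, $\Delta\to0$ if and only if $x\to\infty$ and $n^3\log^2x=o(L^2)$. These conditions force $n=o(L^{2/3})$, and then $\log x\asymp\log L$. This proves (i).

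In (ii) we have $\log x\sim\frac13\log L$, so $\Delta\to c^3/18$. Part (iii) follows from $\Delta\sim2L$. Part (iv) follows from Proposition 5.1 and $v_0\sim v_1$. □

In the range $(L/\log L)^{2/3}\ll n\ll L$, the two methods thus prescribe asymptotically equal parameters, yet the worst-case ratio of their variances tends to infinity.

## 6. Concluding Remarks and Future Research

The agreement observed in [7] reflects the family used there. Under (A), it extends to all increasing events in a fixed dimension $n\ge2$ exactly when conditions (a) and (b) hold. Agreement of the parameters need not give agreement of the variances, and Sections 4 and 5 locate the boundary between the two for log-concave statistics and for hazard rate twisting in growing dimension.

Our conditions concern the whole class of increasing events, so a family that violates them may still give agreement on particular events. We have not characterized agreement of the variances without log-concavity. Nor have we treated families with several parameters, or the error made when the CE parameter is estimated by simulation.

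## References

[1] Asmussen, S., Kroese, D. P. and Rubinstein, R. Y. (2005). Heavy tails, importance sampling and cross-entropy. *Stochastic Models* **21**, 57–76.

[2] Beh, J., Morio, J. and Simatos, F. (2025). Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension. Preprint, arXiv:2511.11351.

[3] Ben Rached, N., Benkhelifa, F., Kammoun, A., Alouini, M.-S. and Tempone, R. (2014). A fast simulation method for the sum of subexponential distributions. Preprint, arXiv:1406.4689.

[4] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

[5] Block, H. W. and Savits, T. H. (1980). Multivariate increasing failure rate average distributions. *Annals of Probability* **8**, 793–801.

[6] Botev, Z. I., Ridder, A. and Rojas-Nandayapa, L. (2016). Semiparametric cross entropy for rare-event simulation. *Journal of Applied Probability* **53**, 633–649.

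[7] Chan, J. C. C., Glynn, P. W. and Kroese, D. P. (2011). A comparison of cross-entropy and variance minimization strategies. *Journal of Applied Probability* **48A**, 183–194.

[8] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[9] Glasserman, P. and Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Annals of Applied Probability* **7**, 731–746.

[10] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* **56**, 13–20.

[11] Huang, Z. and Shahabuddin, P. (2004). A unified approach for finite-dimensional, rare-event Monte Carlo simulation. In *Proceedings of the 2004 Winter Simulation Conference*.

[12] Juneja, S. and Shahabuddin, P. (2002). Simulating heavy tailed processes using delayed hazard rate twisting. *ACM Transactions on Modeling and Computer Simulation* **12**, 94–118.

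[13] Kroese, D. P. and Rubinstein, R. Y. (2004). The transform likelihood ratio method for rare event simulation with heavy tails. *Queueing Systems* **46**, 317–351.

[14] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* **30**, 307–358.

[15] Rubinstein, R. Y. and Kroese, D. P. (2007). *Simulation and the Monte Carlo Method*, 2nd ed. John Wiley & Sons, New York.
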